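# UNIFORM ADAPTATION TO THE BEST STABLE RANK TEST FOR SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let two independent samples of common size $N$ come from $F(x)$ and $F(x-\delta)$, where $F$ is continuous and otherwise unknown. A randomized test of $\delta=0$ against $\delta>0$ is constructed by maximizing, over the scores, a kernel estimate of the efficacy $\int\psi[F(x)]f^2(x)dx$. Its level is at most $\alpha$ for every $N$ and $F$. Up to an error tending to 0 uniformly in $F$ and $\delta$, it is as powerful as every rank test that satisfies a stability condition at a prescribed rate, even one chosen with knowledge of $F$ and $\delta$. No density, moment or Fisher information is assumed to exist. The rivals include the Kolmogorov–Smirnov, Cramér–von Mises and Anderson–Darling tests, and all linear rank tests with monotone scores satisfying Noether's condition at a prescribed rate. For arbitrary scores of unit variance and total variation at most $V_N$, such adaptation is possible if and only if $V_N=o(N^{1/4}/(\log N)^{1/2})$.

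Key words and phrases: Adaptive test; efficacy; kernel function; uniformity; power envelope; Chernoff–Savage statistic.

## 1. Introduction

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ be independent samples from the continuous distribution functions (df's) $F(x)$ and $G(x)=F(x-\delta)$. Consider testing $\delta=0$ against $\delta>0$. Fix $0<\alpha<1$. A test $\mathcal T$, possibly randomized, has *level* $\alpha$ if its power function satisfies $\pi(\mathcal T;F,0)\le\alpha$ for every continuous $F$. We write $z_\beta=\Phi^{-1}(1-\beta)$.

When $F$ has a regular density $f$, the local power of the rank test with standardized score function $J$ is determined by
$$\theta=\int\psi[F(x)]f^2(x)\,dx,\qquad \psi=J'. \tag{1.1}$$
Ahmad and Lin (1976) proposed a kernel estimate of this functional so that rival tests could be compared without knowledge of $F$. The purpose of such a comparison is to use the best test. This paper asks whether one can do as well as the best rank test, with a guarantee that holds for all $F$ at once.

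Let $W_j$ be the number of $X$'s minus the number of $Y$'s among the $j$ smallest observations. The path $W=(W_0,\dots,W_{2N})$ has a null law $P_0$ that is free of $F$. A *rank test* is identified with its rejection region $\mathcal C$, a set of paths. For $0\le t\le1$ put $\bar t=\min(t,1-t)$ and
$$\sigma(t)=(1+N\bar t)^{1/2},\qquad \omega(t)=\{\sigma(t)\log[e\sigma(t)]\}^{1/2}. \tag{1.2}$$
Let $\mathcal C^L$ be the set of paths $W'$ such that, for some $W\in\mathcal C$,
$$|W'_j-W_j|\le L\,\omega(j/2N)\quad\text{for all }j.$$
Given sequences $L_N\to\infty$ and $\alpha_N\to\alpha$, call $\mathcal C$ *stable* if
$$P_0(\mathcal C^{L_N})\le\alpha_N. \tag{1.3}$$
The null fluctuations of $W_j$ are of order $\sigma(j/2N)$, and $\omega$ is roughly the square root of $\sigma$. Thus (1.3) asks that the level survive perturbations far smaller than the sampling noise.

A *score vector* is an $a\in\mathbb R^{2N}$ with $\sum a_j=0$ and $\sum a_j^2=1$. Put
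$$S_a=\sum_{j<2N}(a_{j+1}-a_j)W_j,\qquad \rho(a)=\sum_{j<2N}|a_{j+1}-a_j|\,\omega(j/2N). \tag{1.4}$$
The statistic $S_a$ is the total score of the $Y$'s minus that of the $X$'s. The linear rank test $\mathcal C_a$ rejects when $S_a$ exceeds its null $(1-\alpha)$-quantile.

The main result is that one level $\alpha$ test is as powerful as all stable rank tests, up to $o(1)$, uniformly over continuous $F$ and $\delta>0$. Linear rank tests are covered when $\rho(a)\to0$, and this condition is sharp.

Estimates of (1.1) were also studied by Sen (1966) and Schweder (1975). Hájek (1962) estimated the optimal score from a small part of the data, a device that is used here too. His test, like the estimates of Beran (1974) and Stone (1975), is efficient at each fixed $F$ in a class with finite Fisher information. Optimizing an empirical efficiency criterion over a convex class of scores appears in Cox (1985) and in Feng, Kao, Xu and Samworth (2024).

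These guarantees are not uniform over all $F$, and there are known obstacles to uniformity. Adaptive location estimates do not attain the information bound uniformly (Klaassen (1979)). The functional $\int f^2$ has no nontrivial distribution-free upper confidence bound (Donoho (1988)) and cannot be estimated at a uniform rate (Ritov and Bickel (1990)). The closest finite-sample work concerns the center of a symmetric law. Gupta, Lee and Price (2023) attain the Fisher information of a Gaussian smoothing of a law with finite variance. Compton and Valiant (2025) show that the two-point testing rate cannot be attained adaptively over symmetric unimodal laws. The benchmark in the present paper is the actual power of the rival test, and it is matched without loss of a constant factor.

Section 2 bounds the error of the kernel estimate simultaneously for all scores. Section 3 constructs the test and proves uniform adaptation. Section 4 proves sharpness, and Section 5 contains some remarks.

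## 2. Uniform Accuracy of the Estimate

Fix a small $\epsilon>0$, with $6\epsilon<\min(\alpha,1-\alpha)$. Throughout Sections 2 and 3, $N\ge N_0(\epsilon)$. Constants $C$ may depend on $\epsilon$, $\alpha$, the kernel and the constants named in a hypothesis. They never depend on $N$, $F$, $\delta$ or the data.

From (1.2),
$$1\le\log(e\sigma)\le\omega\le\sigma\le\omega^2\le2\sigma^{3/2}.$$
Also, for $\lambda\ge1$,
$$\sigma(s)\le\lambda\sigma(t)\quad\text{implies}\quad\omega(s)\le\lambda\omega(t). \tag{2.1}$$
We shall repeatedly use the fact that
$$N|s-t|\le A\omega^2(t)\quad\text{implies}\quad\sigma(s)\asymp\sigma(t),\ \ \omega(s)\asymp\omega(t), \tag{2.2}$$
with constants depending only on $A$. Indeed $|\sigma^2(s)-\sigma^2(t)|\le2A\sigma^{3/2}(t)$. This is at most $\sigma^2(t)/2$ unless $\sigma(t)\le16A^2$, in which case both values of $\sigma$ lie between 1 and a constant.

**LEMMA 2.1.** *Let $\Gamma$ be the empirical df of $m$ independent uniform variables, where $\epsilon N\le m\le N$, and let $B(t)=N[\Gamma(t)-t]$. There is $A=A(\epsilon)$ such that, with probability at least $1-\epsilon$, for all $s,t\in[0,1]$ and $\lambda\ge1$,*
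$$|B(t)|\le A\omega^2(t), \tag{2.3}$$
$$|B(s)-B(t)|\le A\lambda^{3/4}\omega(t)\quad\text{whenever } N|s-t|\le\lambda\sigma(t). \tag{2.4}$$

This is a weighted form of the oscillation bounds of Bahadur (1966) and Kiefer (1970).

**PROOF.** For an interval $I=(s,t]$ put $d(I)=1+N\sup_{u\in I}\bar u$ and $\ell(I)=\log[e\,d(I)]$. For $y\ge1$, Bernstein's inequality shows that the number of observations in $I$ differs from $m|I|$ by more than
$$y\{[N|I|\ell(I)]^{1/2}+\ell(I)\}$$
with probability at most $2[e\,d(I)]^{-y/4}$.

At most $4d^2$ intervals with endpoints in $N^{-1}\mathbb Z$ have $d(I)\le d$. Summing over dyadic ranges of $d$, we can choose $y=y(\epsilon)$ so that the total exceptional probability for these intervals is at most $\epsilon$. Any other interval lies between two grid intervals, the inner one possibly empty, whose lengths differ from its own by at most $2/N$. Hence, outside the exceptional event,
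$$|B(t)-B(s)|\le C\{[N|I|\ell(I)]^{1/2}+\ell(I)\}\quad\text{for all }I.$$
The shorter of $(0,t]$ and $(t,1]$ gives (2.3). In (2.4) we have $d(I)\le2\lambda\sigma^2(t)$, so $\ell(I)\le C\lambda^{1/2}\log[e\sigma(t)]$, and the bound follows. $\square$

A sample from a continuous df is called *regular* if its probability integral transforms satisfy (2.3) and (2.4).

By a *step function* we mean a finite sum $g(x)=\sum b_i1\{x>x_i\}$ with distinct $x_i$. For such $g$, a function $q$ and a df $P$, write
$$\int q\,dg=\sum b_iq(x_i),\qquad \rho_P(g)=N^{-1/2}\sum|b_i|\,\omega[P(x_i)].$$

**LEMMA 2.2.** *Let $P$ and $Q$ be df's with $N|P-Q|\le A\omega^2(P)$ everywhere. Then, for every step function $g$,*
$$\rho_Q(g)\asymp\rho_P(g),\qquad|\operatorname{Var}_Pg-\operatorname{Var}_Qg|\le C\rho_P^2(g).$$

**PROOF.** The first assertion follows from (2.2).

For $s\le t$ we have $(1-t)\omega(s)\le\omega(t)$. If $t\le1/2$ this holds by monotonicity. If $t>1/2$ it follows from (2.1), because $(1-t)^2\sigma^2(s)\le(1-t)(1+N)\le\sigma^2(t)$. By symmetry, $s\,\omega(t)\le\omega(s)$.

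Now take $x_i\le x_j$. Let $s,t$ be the values of $P$ at these points, and $s',t'$ those of $Q$. The covariances of the two indicators are $s(1-t)$ and $s'(1-t')$, and
$$N|s(1-t)-s'(1-t')|\le A\omega^2(s)(1-t)+Cs'\omega^2(t')\le C\omega(s)\omega(t).$$
Multiply by $|b_ib_j|/N$ and sum. $\square$

We now define the estimate. Put $n=\lceil\epsilon N\rceil$ and call $X_1,\dots,X_n$ the *pilot sample*. Let $F_n$ be its empirical df and $\xi_1<\dots<\xi_n$ its order statistics. For a constant $K$, take the bandwidth
$$h=\min\{\xi_j-\xi_i:\ i<j,\ \ N(j-i)/n\ge K\sigma(j/n)\}. \tag{2.5}$$
The pair $(1,n)$ qualifies for large $N$. Let $x^*$ be the upper endpoint $\xi_j$ of the first minimizing pair.

Let the kernel $k$ be a probability density whose Fourier transform is infinitely differentiable and vanishes outside $[-1,1]$. An example is the normalized square of the inverse transform of an even smooth function supported in $[-\frac12,\frac12]$. Put
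$$\hat f(x)=\frac1{nh}\sum_{i=1}^nk\Big(\frac{x-X_i}h\Big),\qquad\hat\theta(g)=\int\hat f\,dg. \tag{2.6}$$
If $g$ jumps by $\psi[\hat F(X_i)]/n$ at each pilot observation, where $\hat F$ is the df of $\hat f$, then $\hat\theta(g)$ is the Ahmad–Lin estimate of (1.1).

For a regular pilot sample, (2.2) and (2.3) give a constant $C_1=C_1(\epsilon)\ge1$ such that
$$C_1^{-1}\sigma(F)\le\sigma(F_n)\le C_1\sigma(F). \tag{2.7}$$

**LEMMA 2.3.** *Given $M\ge1$, one can choose $K=K(\epsilon,M)$ so that, for every regular pilot sample,*
$$N[F(x^*)-F(x^*-h)]\ge M\sigma[F(x^*)], \tag{2.8}$$
$$N|F(x)-F(y)|\le C\sigma[F(x)]\quad\text{whenever }|x-y|\le h. \tag{2.9}$$

**PROOF.** If (2.8) failed, then (2.4) and (2.7) would give, for the minimizing pair,
$$N(j-i)/n\le C_1(M+AM^{3/4})\sigma(j/n).$$
This is impossible once $K>C_1(M+AM^{3/4})$.

Next put $t=F(x)$. The pilot observations in $(x-h,x]$ are less than $h$ apart, so (2.5) gives
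$$N[F_n(x)-F_n(x-h)]\le K\sigma[F_n(x)]+N/n\le C_2\sigma(t).$$
Choose $\lambda\ge1$ with $\lambda-A\lambda^{3/4}>C_2$. If $N[F(x)-F(x-h)]>\lambda\sigma(t)$, then (2.4) with $s=t-\lambda\sigma(t)/N$ contradicts the last display. This proves (2.9) for $y\le x$, and (2.2) gives it for $y>x$. $\square$

Put $\Delta=F-G$, so that $Eg(Y)-Eg(X)=\int\Delta\,dg$. Write $w(x)=\omega[F_n(x)]$ and define the seminorm
$$\|q\|_h=\sup_{|x-y|\le h}\frac{N|q(x)-q(y)|}{w(x)}.$$
The next theorem says that, for $\delta\le h$, the quantity $\delta\hat\theta(g)$ predicts the effect of the shift on every score unless $\Delta$ oscillates strongly. This holds although $F$ need not have a density.

**THEOREM 2.4.** *Assume that the pilot sample is regular and $0<\delta\le h$. Then, for every step function $g$,*
$$N^{1/2}\Big|\int\Delta\,dg-\delta\,\hat\theta(g)\Big|\le C(1+\|\Delta\|_h)\,\rho_{F_n}(g). \tag{2.10}$$

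**PROOF.** By (2.9), $|\sigma[F(x)]-\sigma[F(y)]|\le C$ when $|x-y|\le h$. Hence (2.1) and (2.7) give $w(x-hz)\le C(1+|z|)w(x)$. Passing from $x$ to $x-hz$ in at most $1+|z|$ steps of length at most $h$, we obtain, for any $q$,
$$N|q(x-hz)-q(x)|\le C\|q\|_h(1+|z|)^2w(x). \tag{2.11}$$

Let $f_h(x)=h^{-1}\int k[(x-y)/h]\,dF(y)$. Integration by parts gives
$$h[\hat f(x)-f_h(x)]=\int k'(z)(F_n-F)(x-hz)\,dz.$$
Here $\int k'=0$ and $k'$ decreases rapidly. Also $\|F_n-F\|_h\le C$, by (2.4) and (2.9). Thus (2.11) yields
$$N\delta|\hat f(x)-f_h(x)|\le Cw(x). \tag{2.12}$$

Put $s=\delta/h\le1$. The function $u(\tau)=(e^{i\tau}-1)/(i\tau)$ has no zero in $[-1,1]$. Dividing the Fourier transform of $k$ by $u(s\tau)$ therefore gives a function supported in $[-1,1]$, each of whose derivatives is bounded uniformly in $s$. Its inverse transform $k_s$ satisfies
$$\int k_s=1,\qquad|k_s(z)|\le C(1+|z|)^{-4},\qquad\int_{v-s}^vk_s(z)\,dz=s\,k(v).$$
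By the last identity and Fubini's theorem,
$$\int k_s(z)\Delta(x-hz)\,dz=s\int k\Big(\frac{x-y}h\Big)dF(y)=\delta f_h(x).$$
Now (2.11) gives $N|\Delta(x)-\delta f_h(x)|\le C\|\Delta\|_hw(x)$. Combine this with (2.12) and sum over the jumps of $g$. $\square$

## 3. Uniform Adaptivity of the Test

For a constant $0<r\le1$, let
$$\mathcal G=\{g\text{ a step function}:\ \operatorname{Var}_{F_n}g\le1,\ \ \rho_{F_n}(g)\le r\}.$$
Choose $\hat g\in\mathcal G$ with
$$\hat\theta(\hat g)\ge(1-\epsilon)\sup_{\mathcal G}\hat\theta.$$
The supremum is finite and positive. It is unchanged if jumps and jump points are required to be rational, so the choice can be made measurably.

Let $m=N-n$. Let $F^*$ and $G^*$ be the empirical df's of the $X_i$ and of the $Y_i$ with $i>n$, and let $\zeta$ be an independent standard normal variable. Define
$$T_1=\frac{N[F^*(x^*)-G^*(x^*)]}{\sigma[F_n(x^*)]},\qquad T_2=\|F^*-G^*\|_h,$$
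$$T_3=(2m)^{-1/2}\sum_{i>n}[\hat g(Y_i)-\hat g(X_i)]+(1-\operatorname{Var}_{F_n}\hat g)^{1/2}\zeta.$$
The test $\mathcal T_{N,\epsilon}$ rejects if
$$T_1>c_1,\quad\text{or}\quad T_2>c_2,\quad\text{or}\quad T_3>z_{\alpha-5\epsilon}. \tag{3.1}$$
The constants $c_1,K,c_2,r$ are chosen below, in this order, as functions of $\epsilon$.

The statistics $T_1$ and $T_2$ handle the two situations in which Theorem 2.4 is of no use, namely a large shift and a strongly oscillating $\Delta$. In both, the shift turns out to be easy to detect.

**THEOREM 3.1.** *Let $L_N\to\infty$ and $\alpha_N\to\alpha$. There are level $\alpha$ tests $\mathcal T_N$ and numbers $e_N\to0$ such that*
$$\pi(\mathcal T_N;F,\delta)\ge\pi(\mathcal C;F,\delta)-e_N \tag{3.2}$$
*for every continuous $F$, every $\delta>0$ and every rank test $\mathcal C$ satisfying (1.3). For large $N$ one may take $\mathcal T_N=\mathcal T_{N,\epsilon}$, with $\epsilon$ tending to 0 sufficiently slowly.*

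The proof needs an upper bound on the power of the rival. The Neyman–Pearson lemma cannot be applied to $(F,G)$ directly, since these two laws may be mutually singular. We apply it to a nearby pair that a stable test cannot tell from $(F,G)$.

**LEMMA 3.2.** *Let $R\ge1$ and $0<\beta<1$. There is $L=L(R,\beta,\epsilon)$ with the following property. Let $F,G$ be continuous df's, let $H=(F+G)/2$, and let $0\le\Lambda\le R$. Assume*

*(i) $N|F-G|\le R\sigma(H)$;*

*(ii) $(N/2)^{1/2}\int(F-G)\,dg\le\Lambda(\operatorname{Var}_Hg)^{1/2}+R\rho_H(g)$ for every step function $g$.*

*Then $P_0(\mathcal C^L)\le\beta$ implies $P_{F,G}(W\in\mathcal C)\le\Phi(\Lambda-z_\beta)+3\epsilon$.*

**PROOF.** Applying $H$ to the observations leaves the ranks unchanged almost surely. We may therefore assume that the two df's are $t+D(t)$ and $t-D(t)$ on $[0,1]$, where $D(0)=D(1)=0$.

By (ii), the linear functional $g\mapsto(2N)^{1/2}\int D\,dg$ is dominated by a sum of two seminorms. By the Hahn–Banach theorem it is a sum of two linear functionals, each dominated by one of them. The first has the form $-\int_0^1gu$, where $\int u=0$ and $\|u\|_2\le\Lambda$. Taking $g=1\{\cdot>t\}$ gives
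$$\Big|(2N)^{1/2}D(t)-\int_0^tu\Big|\le RN^{-1/2}\omega(t).$$
For $0<\eta<1/4$, let $v$ be $u1\{|u|\le\eta N^{1/2}\}$ minus its mean. Then $\|v\|_2\le\Lambda$ and $\|u-v\|_1\le2R^2/(\eta N^{1/2})$. Hence $D_1(t)=(2N)^{-1/2}\int_0^tv$ satisfies
$$|D_1'|\le2\eta,\qquad 2N\int D_1'^{\,2}\le\Lambda^2,\qquad N|D-D_1|\le(R+2R^2/\eta)\,\omega. \tag{3.3}$$

Let $P_1$ be the law of two samples of size $N$ from the densities $1+D_1'$ and $1-D_1'$. We claim that $\eta=\eta(R,\beta,\epsilon)$ can be fixed so that every event $E$ of probability at most $\beta$ under uniform sampling has
$$P_1(E)\le\Phi(\Lambda-z_\beta)+\epsilon. \tag{3.4}$$
Otherwise there is a sequence of counterexamples with $\eta\to0$ and $\|v\|_2\to\lambda\le R$. Under uniform sampling, the log likelihood ratio is a sum of independent, uniformly small terms $\log(1\pm D_1')$. By Taylor's formula and Lindeberg's theorem, it converges to the normal law with mean $-\lambda^2/2$ and variance $\lambda^2$. The Neyman–Pearson lemma and Le Cam's third lemma then bound the limiting power by $\Phi(\lambda-z_\beta)$. (If $\lambda=0$, the two laws merge in total variation and the same bound holds.) This is a contradiction.

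Next generate both models from the same two uniform samples of size $N$, with empirical df's $\Gamma$ and $\tilde\Gamma$. In the original model, the numbers of $X$'s and $Y$'s not exceeding $t$ are
$$p(t)=N\Gamma[t+D(t)],\qquad q(t)=N\tilde\Gamma[t-D(t)].$$
Let $p_1$, $q_1$ and the path $W^1$ be the corresponding quantities for $D_1$. With probability at least $1-2\epsilon$ both uniform samples are regular. Then (i), (3.3) and (2.2)–(2.4) give, for all $t$,
$$|p-p_1|+|q-q_1|\le C\omega(t),\qquad|p+q-2Nt|\le C\omega^2(t).$$

Given $j$, choose $t$ with $p(t)+q(t)=j$, and put $j_1=p_1(t)+q_1(t)$. Then $W_j=p-q$ and $W^1_{j_1}=p_1-q_1$. Since paths have unit steps,
$$|W_j-W^1_j|\le|W_j-W^1_{j_1}|+|j-j_1|\le C\omega(t)\le L\,\omega(j/2N),$$
where the last inequality uses (2.2) and defines $L$. Thus $W\in\mathcal C$ implies $W^1\in\mathcal C^L$, outside an event of probability $2\epsilon$. Apply (3.4). $\square$

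**PROOF OF THEOREM 3.1.** In Steps 1–4 a regular pilot sample is fixed, and probabilities concerning $T_1,T_2,T_3$ are conditional on it.

*Step 1: the statistic $T_1$.* Let $V$ be the numerator of $T_1$, and put $t=F(x^*)$ and $\mu=N\Delta(x^*)$. Since $m\ge N/2$,
$$EV=\mu,\qquad\operatorname{Var}V\le4\sigma^2(t)+2\mu.$$
Take $c_1=2C_1\epsilon^{-1/2}$. If $\delta=0$, then (2.7) and Chebyshev's inequality give $P(T_1>c_1)\le\epsilon$.

Now choose $K$ by Lemma 2.3, with $M=\max(2c_1C_1,24/\epsilon)$. If $\delta>h$, then $\mu\ge M\sigma(t)$ by (2.8), so $c_1\sigma[F_n(x^*)]\le\mu/2$. Therefore
$$P(T_1\le c_1)\le\frac{4[4\sigma^2(t)+2\mu]}{\mu^2}\le\frac{24}M\le\epsilon. \tag{3.5}$$

*Step 2: the statistic $T_2$.* Let $0\le\delta\le h$. By (2.9) and (2.2), we have $\omega(G)\asymp w$, and (2.9) holds with $G$ in place of $F$. With probability at least $1-2\epsilon$, both samples of size $m$ are regular. In that event (2.4) gives
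$$\|F^*-G^*-\Delta\|_h\le\|F^*-F\|_h+\|G^*-G\|_h\le c_2$$
for a constant $c_2$, which we now fix. Hence $P(T_2>c_2)\le2\epsilon$ if $\delta=0$, whereas
$$P(T_2>c_2)\ge1-2\epsilon\quad\text{if }\|\Delta\|_h>2c_2. \tag{3.6}$$

*Step 3: the statistic $T_3$.* Let $0\le\delta\le h$ and $\|\Delta\|_h\le2c_2$. The constants in this step do not depend on $r$.

By (2.3) and (2.9), both $N|F-F_n|$ and $N|G-F_n|$ are at most $Cw^2$. Lemma 2.2 gives $|\operatorname{Var}T_3-1|\le Cr^2$. The total variation of $\hat g$ is at most $rN^{1/2}$, so each of the $2m$ centered summands of $T_3$ is bounded by $r$. By the Berry–Esseen theorem, with the normal term regarded as a sum of many small ones,
$$\sup_z|P(T_3-ET_3\le z)-\Phi(z)|\le Cr.$$
Put
$$\Lambda=(N/2)^{1/2}\sup_{g\in\mathcal G}\int\Delta\,dg.$$
For $\delta>0$, two applications of Theorem 2.4 and the bound $m\ge(1-2\epsilon)N$ give
$$ET_3=(m/2)^{1/2}\int\Delta\,d\hat g\ge(1-3\epsilon)\Lambda-Cr.$$
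For $\delta=0$ we have $ET_3=0$. We can thus fix $r$ so small that $P(T_3>z_{\alpha-5\epsilon})\le\alpha-4\epsilon$ when $\delta=0$, and
$$P(T_3>z_{\alpha-5\epsilon})\ge\Phi[(1-3\epsilon)\Lambda-z_{\alpha-5\epsilon}]-\epsilon\quad\text{when }\delta>0. \tag{3.7}$$

*Step 4: the rival.* Remain in the situation of Step 3, and suppose first that $\Lambda\le1/\epsilon$. Let $H=(F+G)/2$. Lemma 2.2, applied to $H$ and $F_n$, shows that every nonzero step function $g$ satisfies
$$\frac{g}{(\operatorname{Var}_Hg)^{1/2}+C\rho_H(g)/r}\in\mathcal G.$$
By the definition of $\Lambda$, condition (ii) of Lemma 3.2 holds with a constant $R=R(\epsilon)$. Condition (i) follows from (2.9) and (2.2). Hence there is $L=L(\epsilon)$ such that $P_0(\mathcal C^L)\le\alpha+\epsilon$ implies
$$\pi(\mathcal C;F,\delta)\le\Phi(\Lambda-z_{\alpha+\epsilon})+3\epsilon. \tag{3.8}$$
If $\Lambda>1/\epsilon$ and $\epsilon$ is small, the right side exceeds 1, so (3.8) holds in that case too.

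The left side of (3.8) is the unconditional power of the rival on all $2N$ observations. The fixed pilot sample has served only to verify deterministic hypotheses about $F$ and $G$.

*Step 5: conclusion.* The pilot sample is regular with probability at least $1-\epsilon$. The size of (3.1) is therefore at most
$$\epsilon+\epsilon+2\epsilon+(\alpha-4\epsilon)=\alpha.$$
Let
$$d(\epsilon)=\sup_{\lambda\ge0}\{\Phi(\lambda-z_{\alpha+\epsilon})-\Phi[(1-3\epsilon)\lambda-z_{\alpha-5\epsilon}]\},$$
which tends to 0 with $\epsilon$. Suppose $\delta>0$ and $P_0(\mathcal C^{L(\epsilon)})\le\alpha+\epsilon$. For each regular pilot sample, either (3.5) applies, or (3.6), or the pair (3.7) and (3.8). In each case the conditional power is at least $\pi(\mathcal C;F,\delta)-d(\epsilon)-4\epsilon$. Thus
$$\pi(\mathcal T_{N,\epsilon};F,\delta)\ge\pi(\mathcal C;F,\delta)-d(\epsilon)-5\epsilon.$$
Finally, let $\epsilon$ tend to 0 so slowly that $N\ge N_0(\epsilon)$, $L_N\ge L(\epsilon)$ and $\alpha_N\le\alpha+\epsilon$ for all large $N$. For the finitely many remaining $N$, use any level $\alpha$ test and $e_N=1$. $\square$

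The following conditions for stability are easy to check.

**COROLLARY 3.3.** *Let $r_N$ be a positive sequence tending to 0. There are level $\alpha$ tests for which (3.2) holds, for all continuous $F$ and all $\delta>0$, simultaneously against*

*(i) every $\mathcal C_a$ with $\rho(a)\le r_N$;*

*(ii) every $\mathcal C_a$ with $a$ monotone and $\max_j|a_j|\le r_N$ (Noether's condition);*

*(iii) the level $\alpha$ Kolmogorov–Smirnov, Cramér–von Mises and Anderson–Darling tests.*

**PROOF.** Let $a$ be monotone and put $\tau=\max|a_j|$. Since $\sum a_j^2=1$, we have $|a_j|\le\min(j,2N+1-j)^{-1/2}$. On the indices with $2^i\le\min(j,2N-j)<2^{i+1}$, the variation of $a$ is thus at most $4\min(\tau,2^{-i/2})$, while $\omega(j/2N)\le C2^{i/3}$. Summing over $i$ gives $\rho(a)\le C\tau^{1/3}$. After enlarging $r_N$, class (ii) is therefore contained in class (i).

Take $L_N=\min(r_N^{-1/2},\log N)$. In class (i), the perturbations allowed in (1.3) change $S_a$ by at most $r_N^{1/2}$. Also $\max|a_j|\le\rho(a)\to0$. The null law of $S_a$ tends to the standard normal along every sequence with $\max|a_j|\to0$ (Hájek (1960)). Hence $P_0(\mathcal C_a^{L_N})\le\alpha+o(1)$ uniformly over the class.

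The statistics in (iii) may be written, up to constants, as
$$N^{-1/2}\max_jW_j\ \ \big(\text{or }N^{-1/2}\max_j|W_j|\big),\qquad N^{-1}\Big(\sum_j W_j^2\Big)^{1/2},\qquad\Big(\sum_{0<j<2N}\frac{W_j^2}{j(2N-j)}\Big)^{1/2}.$$
Each changes by $O(L_NN^{-1/4}\log N)=o(1)$, and each has a continuous null limit law. Thus (1.3) holds for all the listed tests with a common $\alpha_N\to\alpha$. $\square$

## 4. Sharpness of the Condition

Put $\Omega=N^{1/4}(\log N)^{1/2}$, so that $\omega\le\Omega$ for large $N$. The proof below hides a small perturbation at an unknown place, a standard device in minimax testing (see Ingster and Suslina (2003)).

**THEOREM 4.1.** *For every $r>0$ there is $c>0$ with the following property. For any sequence of level $\alpha$ tests $\mathcal T_N$ and all large $N$, there are an absolutely continuous $F$ and a score vector $a$ such that*
$$\Omega\sum_j|a_{j+1}-a_j|\le r,\qquad\pi(\mathcal C_a;F,N^{-1/2})\ge\pi(\mathcal T_N;F,N^{-1/2})+c.$$

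**PROOF.** Let $\delta=N^{-1/2}$, and let $F_0$ be the standard logistic df. Its Fisher information is $1/3$. Its density satisfies $\int f_0^2=1/6$, and $f_0>1/10$ on $[-1,2]$.

Let $\chi$ be the continuous function that equals $z$ on $[-1,1]$, vanishes outside $[-2,2]$, and is linear on the two remaining intervals. For a large constant $\kappa$ put
$$\ell=\kappa\delta,\qquad b=\Big(\frac{\ell\log N}{400N}\Big)^{1/2},\qquad F_\nu(x)=F_0(x)+b\,\chi\Big(\frac{x-x_\nu}\ell\Big),$$
where $x_\nu=6\ell\nu$ and $1\le\nu\le\bar\nu=\lfloor1/(6\ell)\rfloor$. Since $b/\ell\to0$, these are df's for large $N$, and their densities satisfy $f_\nu/f_0\to1$ uniformly.

*The power of $\mathcal T_N$.* The functions $f_\nu-f_0$ have disjoint supports and integral zero, and
$$\int\frac{(f_\nu-f_0)^2}{f_0}\le\frac{40b^2}\ell=\frac{\log N}{10N}.$$
Average the joint laws of the data under $(F_\nu,\delta)$ over $\nu$. The $\chi^2$ divergence of this mixture from the law under $(F_0,\delta)$ is at most
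$$\bar\nu^{-1}\Big(1+\frac{\log N}{10N}\Big)^{2N}\le\bar\nu^{-1}N^{1/5}\to0.$$

The test has size at most $\alpha$ when both samples come from $F_0(x-\delta/2)$. By local asymptotic normality and the Neyman–Pearson lemma, its power at $(F_0,\delta)$ is at most $\Phi(\lambda-z_\alpha)+o(1)$, where $\lambda=6^{-1/2}$. Consequently there is $\nu=\nu_N$ such that $F=F_\nu$ satisfies
$$\pi(\mathcal T_N;F,\delta)\le\Phi(\lambda-z_\alpha)+o(1). \tag{4.1}$$

*The rival scores.* Let $a'$ be the Wilcoxon score vector. Put
$$j_0=\lfloor2NF_0(x_\nu)\rfloor,\qquad l=\lceil(4\Omega/r)^2\rceil,\qquad\gamma=\frac r{80\kappa^{1/2}},$$
$$a''_j=l^{-1/2}\big(1\{j_0<j\le j_0+l\}-l/2N\big).$$
The vectors $a'$ and $a''$ are asymptotically orthonormal. Let $a$ be $\lambda a'+\gamma a''$ normalized to unit length. The variation of $a'$ is $O(N^{-1/2})$, and that of $a''$ is at most $r/(2\Omega)$. So $a$ satisfies the required bound for large $N$.

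*The power of the rival.* A superscript 0 will denote a quantity computed from the $X_i$ and the $Y_i-\delta$, which satisfy the null hypothesis.

The difference $S_{a'}-S^0_{a'}$ is $(1+o(1))6^{1/2}N^{-3/2}$ times the number of pairs $(i,i')$ with $Y_{i'}-\delta<X_i<Y_{i'}$. This number has mean $(1+o(1))N^{3/2}/6$ and variance $O(N^2\delta+N^3\delta^2)=O(N^2)$. Hence
$$S_{a'}=S^0_{a'}+\lambda+o_P(1). \tag{4.2}$$

Let $Z_j$ be the $j$th pooled order statistic. We claim that, for $j=j_0$ and $j=j_0+l$,
$$W_j=W^0_j+N\Delta(Z_j)+O_P(N^{1/4}). \tag{4.3}$$
Let $\Gamma$ and $\tilde\Gamma$ be the empirical df's of the $F(X_i)$ and of the $G(Y_i)$, and put $t=[F(Z_j)+G(Z_j)]/2$. The three numbers $F(Z_j)$, $G(Z_j)$ and $t$ lie within $O_P(N^{-1/2})$ of $j/2N$.

On a nonrandom interval of length $O(N^{-1/2})$, a centered uniform counting process oscillates by $O_P(N^{1/4})$. This follows from the tightness of Kolmogorov's statistic, after conditioning on the number of points in the interval. Therefore
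$$N\Gamma[F(Z_j)]=N\Gamma(t)+\tfrac12N\Delta(Z_j)+O_P(N^{1/4}),$$
$$N\tilde\Gamma[G(Z_j)]=N\tilde\Gamma(t)-\tfrac12N\Delta(Z_j)+O_P(N^{1/4}).$$
Adding shows that $j'=N\Gamma(t)+N\tilde\Gamma(t)$ equals $j+O_P(N^{1/4})$. Subtracting gives (4.3) with $W^0_{j'}$ in place of $W^0_j$. Since $|W^0_j-W^0_{j'}|\le|j-j'|$, the claim follows.

The pooled count below a point $x$ has mean $2NF_0(x)+O(N^{1/2})$ and variance at most $N/2$. For large $\kappa$, Chebyshev's inequality therefore gives $|Z_{j_0}-x_\nu|\le\ell-\delta$ outside an event of probability at most $C_0\kappa^{-2}+o(1)$, with $C_0$ absolute. Since $l/N\asymp\delta\log N$, we also have $Z_{j_0+l}>x_\nu+3\ell$ with probability tending to 1, and $Z_{j_0+l}-Z_{j_0}=O_P(\delta\log N)$.

On these events, the perturbation contributes $b/\kappa$ to $\Delta(Z_{j_0})$ and nothing to $\Delta(Z_{j_0+l})$. The logistic part of $\Delta$ has derivative $O(\delta)$. Thus
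$$N[\Delta(Z_{j_0})-\Delta(Z_{j_0+l})]=\frac{\Omega}{20\kappa^{1/2}}+O_P(\log N).$$
Since $S_{a''}=l^{-1/2}(W_{j_0}-W_{j_0+l})$, (4.3) gives $S_{a''}=S^0_{a''}+\gamma+o_P(1)$ there. Together with (4.2), this yields, on the same events,
$$S_a=S_a^0+(\lambda^2+\gamma^2)^{1/2}+o_P(1).$$
As $S^0_a$ is asymptotically standard normal,
$$\liminf\pi(\mathcal C_a;F,\delta)\ge\Phi[(\lambda^2+\gamma^2)^{1/2}-z_\alpha]-C_0\kappa^{-2}.$$
The first term exceeds $\Phi(\lambda-z_\alpha)$ by a quantity of exact order $\kappa^{-1}$. Fix $\kappa$ large and compare with (4.1). $\square$

Say that classes $\mathcal A_N$ of score vectors *admit uniform adaptation* if there are level $\alpha$ tests and numbers $e_N\to0$ satisfying (3.2) for all continuous $F$, all $\delta>0$ and all $\mathcal C_a$ with $a\in\mathcal A_N$. Let
$$V(a)=(2N)^{1/2}\sum_j|a_{j+1}-a_j|$$
be the total variation of the scores when they are scaled to unit variance.

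**COROLLARY 4.2.** *The classes $\{a:\rho(a)\le r_N\}$ admit uniform adaptation if and only if $r_N\to0$. The classes $\{a:V(a)\le V_N\}$ admit it if and only if*
$$V_N=o\big(N^{1/4}/(\log N)^{1/2}\big).$$

**PROOF.** For large $N$ we have $\rho(a)\le\Omega(2N)^{-1/2}V(a)$. Sufficiency follows from Corollary 3.3. If either condition fails, then for some $r>0$ the corresponding classes contain the scores of Theorem 4.1 for infinitely many $N$. $\square$

## 5. Some Remarks

Classical adaptivity is a consequence of Corollary 3.3. Take $r_N\ge N^{-1/5}$. Class (i) then eventually contains the scores generated by any fixed nonconstant Lipschitz function, and these functions are dense in $L^2(0,1)$. Suppose $F$ has finite Fisher information $I$. The usual local power formula (Hájek and Šidák (1967)) shows that the power of $\mathcal T_N$ at $\delta=tN^{-1/2}$ tends to the envelope $\Phi[t(I/2)^{1/2}-z_\alpha]$. Thus full efficiency at every regular $F$ is compatible with a worst-case loss to the Wilcoxon, normal scores and median tests that tends to 0.

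The functional of Ahmad and Lin carries a further weight $\phi(x)$, which corresponds to alternatives generated by the flow $dx/d\delta=\phi(x)$. Suppose $\phi$ is positive and continuous on an interval, and a primitive of $1/\phi$ maps that interval onto the line. This map turns the alternatives into shifts and preserves ranks, so all the results apply. The case $\phi(x)=x$ gives scale alternatives for positive observations.

Some limitations should be stated. Only equal sample sizes have been treated. The test depends on the prescribed rate of stability, and no rate is claimed for $e_N$. The constants were chosen for the proof and are not proposed for practical use. Finally, the scores in Theorem 4.1 are not monotone. Whether Noether's condition can be removed from part (ii) of Corollary 3.3 is not settled here.

## REFERENCES

Ahmad, I. A. and Lin, P.-E. (1976). Nonparametric estimation of a density functional. FSU Statistics Report M369.

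Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37**, 577–580.

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2**, 63–74.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37**, 271–288.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390–1420.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. 36th Conference on Learning Theory*.

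Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **5**, 361–374.

Hájek, J. (1962). Asymptotically most powerful rank-order tests. *Ann. Math. Statist.* **33**, 1124–1147.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. Academic Press.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kiefer, J. (1970). Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press.

Klaassen, C. A. J. (1979). Nonuniformity of the convergence of location estimators. In *Proc. Second Prague Symposium on Asymptotic Statistics*. North-Holland.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925–938.

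Schweder, T. (1975). Window estimation of the asymptotic variance of rank estimators of location. *Scand. J. Statist.* **2**, 113–126.

Sen, P. K. (1966). On a distribution-free method of estimating asymptotic efficiency of a class of nonparametric tests. *Ann. Math. Statist.* **37**, 1759–1770.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267–284.
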